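# Internet Computing: The Price of Selecting Partially Available Workers by Reputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Internet-based master-worker computing, where in each round the master sends a task to the $n$ most reputable workers of a pool. Christoforou, Fernández Anta, Georgiou and Mosteiro proposed such a mechanism, and their guarantees for it require an altruistic worker that is always available. We ask how good the selected workers are when there is no such worker. We assume at least $n$ altruistic workers and use the Linear or Exponential reputation.

If all workers are altruistic or malicious, we show that in the long run the selected team is stochastically no worse than the best team with each unavailability $q$ raised to $2q/(1+\sqrt q)$. The bound holds for every pool size and is exact for $q=1/4,1/9,1/16,\dots$ In particular, the expected number of missing replies at most doubles, and the factor 2 is optimal. We also give finite-horizon bounds.

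If the workers outside the best team behave arbitrarily and can read the reputations, the worst-case factor grows to $(1+o(1))\ln(1/q)$ for a best team of unavailability $q\to0$. Crediting every worker with one extra reply lowers the two factors to at most $5/4$ and $2$. The Boinc reputation admits no bounded factor.

## 1 Introduction

Volunteer computing platforms such as BOINC [2] run large computations on machines they do not control. These machines may return wrong results, and often they return nothing at all [7]. A common defense is to record the behavior of each worker and to give the tasks to those with the best record [5, 10].

Christoforou, Fernández Anta, Georgiou and Mosteiro [6] analyzed this defense for a master that picks $n$ out of $N$ workers in each round. They rank workers by the product of a truthfulness reputation and a *responsiveness reputation*, $(\text{replies}+1)/(\text{selections}+1)$. Their goal is *eventual correctness*: from some round on, the master always obtains the correct result while auditing at the minimum rate. They prove it for pools of altruistic and malicious workers, under the Linear and Exponential truthfulness reputations, provided that some altruistic worker is available with probability exactly 1. They also observe that the goal is impossible without a fully available non-malicious worker.

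No real machine is available with probability 1, and without this assumption the analysis in [6] gives no guarantee. There is also reason for concern. A worker that is not selected cannot repair its reputation, so the best worker may be lost forever because of one early absence. A large pool, moreover, offers many mediocre workers a chance to be lucky. *How much worse than the best team is the team that reputation selects?*

For $n=1$ the selection rule is a form of the greedy algorithm for multi-armed bandits. Algorithms that explore achieve logarithmic regret, also with several plays per round [1]. The greedy algorithm has linear regret under general conditions, as shown by Banihashem et al. [3]; see Slivkins et al. [9] for structured rewards. Bayati et al. [4] and Jedor et al. [8] bound its regret from above, and their bounds are useful when many arms are nearly optimal. These works measure an additive gap. We show that the *ratio* of losses is bounded on every instance, and we find its exact worst case. To our knowledge this was not known even for $n=1$.

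Several of our tools are borrowed. The event that a sample mean never crosses a given level is central in [4, 8]. Describing an index rule through the running extremum of each index is familiar from proofs of the Gittins index theorem [12]. Lemma 2 is a variant of the classical reverse-martingale inequality for sample means.

***Our contributions.*** We assume that the pool has at least $n$ altruistic workers and that no altruistic worker is always available. The first four items concern the Linear and Exponential reputations.

- For pools of altruistic and malicious workers, we bound the whole long-run distribution of the number of missing replies in a round (Theorem 1). Its mean is at most 2 times that of the best team. The probability of a round with no correct reply is at most $2^n$ times that of the best team. The distributional bound is exact when the best workers are equally available, and both factors are optimal (Theorem 2).
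- For the same pools and every horizon, the expected number of replies missed by altruistic workers is at most $2\,\mathrm{OPT}+O(\sqrt{N\cdot \mathrm{OPT}}+N)$, where $\mathrm{OPT}$ is the expected number missed by the best team. For $n=1$ and an altruistic pool it is at most $2\,\mathrm{OPT}+1.28(N-1)$ (Theorem 3).
- When the workers outside the best team are arbitrary, we prove a logarithmic factor on missing replies. A single worker that reads the reputations attains it asymptotically (Theorem 4).
- We show that replacing $\text{replies}+1$ by $\text{replies}+2$ lowers the long-run factor 2 to at most $5/4$, and the logarithmic factor to at most 2 (Theorems 1 and 4).
- Under the Boinc reputation, we give large altruistic pools in which, with high probability, the best workers are never selected (Theorem 5).

## 2 Model

We use the model of [6], with one added parameter $k$.

***Master-Worker Framework.*** There is a master and a pool of $N$ workers. In each round $r=1,2,\dots$ the master selects a set $W^r$ of $n<N$ workers and sends them a task. A selected worker either replies in time or *misses*.

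***Worker types and unavailability.*** The replies of an *altruistic* worker are correct, and those of a *malicious* worker are incorrect. When selected, such a worker $i$ misses with probability $q_i<1$, independently of everything else. We call $q_i$ its *unavailability*; it is $1-d_i$ in [6].

We assume throughout that there are at least $n$ altruistic workers and that each altruistic worker has $q_i>0$. The *best team* $B$ consists of $n$ altruistic workers of smallest unavailability. For a set $V$ we write $q(V)=\sum_{i\in V}q_i$.

A pool is *static* if all its workers are altruistic or malicious. In a *general* pool, workers outside $B$ may decide whether and what to reply by any rule, using all the information in the system. This includes the rational workers of [6].

***Auditing.*** In each round the master audits the replies with a probability that may depend on earlier rounds and is at least $p_{\min}>0$. An audit reveals which replies are correct.

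***Reputation.*** The reputation of a worker is $\rho=\rho_{rs}\cdot\rho_{tr}$. For an integer *credit* $k\ge1$, the responsiveness reputation is
$$\rho_{rs}=\frac{\text{replies}+k}{\text{selections}+1}.$$
The mechanism of [6] has $k=1$. If a worker has $a$ audited replies, of which $c$ were correct, its truthfulness reputation is one of the following.

- **Linear:** $\rho_{tr}=(c+1)/(a+1)$.
- **Exponential:** $\rho_{tr}=\varepsilon^{a-c}$, for a fixed $\varepsilon\in(0,1)$.
- **Boinc:** $\rho_{tr}=0$ if $\mathit{streak}<10$, and $\rho_{tr}=1-1/\mathit{streak}$ otherwise. Here $\mathit{streak}$ counts the correct audited replies since the worker was last caught cheating, or since the start.

Except in Theorem 5, the truthfulness reputation is Linear or Exponential.

## 3 Reputation-based Mechanism

***Master's Algorithm.*** In every round the master does the following.

1. It selects the $n$ workers of highest reputation, breaking ties uniformly at random.
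2. It collects their replies and decides whether to audit.
3. If it does not audit, it accepts the majority reply, weighted by truthfulness reputation.
4. It updates the reputations of the selected workers.

The payments of [6], and its rule for adapting the audit probability, play no role below.

***Deficits and peaks.*** The *deficit* of a worker is $1-\rho$, so the master selects the $n$ smallest deficits. The *bar* $\theta_r$ is the smallest deficit among the workers not selected in round $r$.

We draw in advance, for each altruistic worker $i$, the infinite *tape* of outcomes of its successive selections. Let $F_i(s)$ be the number of misses among the first $s$ outcomes. An altruistic worker always has $\rho_{tr}=1$. Hence its deficit after $s$ selections, the running maximum of that deficit, and its *peak* are
$$I_i(s)=\frac{F_i(s)-k+1}{s+1},\qquad Y_i(s)=\max_{0\le u\le s}I_i(u),\qquad X_i=\sup_{s\ge0}I_i(s).$$
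Peaks depend only on the tapes, so they are independent. When discussing a single worker we drop the index, and we write $\Pr_q$ to indicate its unavailability.

## 4 Analysis

We first show that the peaks determine which workers the master keeps. *The proofs of Theorems 3 and 5 are in the Appendix.*

**Observation 1.** *Almost surely $q<X<1$, the supremum $X$ is attained, and $I(s)<Y(s)$ for all large $s$.*

Indeed, the centered random walk $F(s)-qs$ is unbounded above, so $I(s)>q$ for some $s$. Moreover, $I(s)<1$ for all $s$, and $I(s)\to q$.

**Observation 2.** *In any pool the bar $\theta_r$ is nondecreasing. Let the altruistic worker $i$ have been selected $s$ times before round $r$. If $i\in W^r$, then $Y_i(s)\le\theta_r$. If $i\notin W^r$, then $\theta_r\le I_i(s)=Y_i(s)\le X_i$.*

The $N-n$ workers left out of round $r$ keep their deficits, which gives $\theta_{r+1}\ge\theta_r$. Each $I_i(u)$ with $u<s$ was the deficit of $i$ in an earlier round in which it was selected, so it is at most $\theta_r$. The remaining claims follow.

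**Lemma 1.** *Almost surely the following hold. In any pool, each altruistic worker is eventually always selected or eventually never selected. In a static pool, $W^r$ is eventually a fixed set $W^\infty$ of altruistic workers, and $X_j\le X_i$ for all $j\in W^\infty$ and all altruistic $i\notin W^\infty$.*

*Proof.* An altruistic worker selected infinitely often eventually has $I(s)<Y(s)$. By Observation 2 it is then never left out.

Whenever a malicious worker is selected, some member of $B$ is not, so the malicious worker has reputation at least $1-\max_{i\in B}X_i>0$. If it were selected infinitely often, it would be caught infinitely often, by the conditional Borel–Cantelli lemma. Its reputation, which is at most $k\rho_{tr}$, would then tend to 0, a contradiction.

So $W^\infty$ exists and is altruistic. For large $r$ its members have attained their peaks, and Observation 2 gives $X_j\le\theta_r\le X_i$. ∎

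The master therefore ranks workers by $X_i$, whereas it would like to rank them by $q_i$. A peak never flatters a worker, because $X_i>q_i$. The next lemma limits the error in the other direction.

**Lemma 2.** *For $0<z<1$,*
$$\Pr\nolimits_q[X\ge z]\le\left(\frac{q(1-z)}{(1-q)z}\right)^{k}.$$
*In particular, $\Pr_q[X\ge z]\le (q/z)^k$ for all $z>0$.*

*Proof.* Let $M_s=\binom{s}{F(s)-k}\big/\binom{s}{F(s)}$. Condition on $F(s)=f$ and on all later values of $F$. By exchangeability, $F(s-1)$ equals $f-1$ with probability $f/s$, and $f$ otherwise. The conditional mean of $M_{s-1}$ is therefore
$$\frac{\binom{s-1}{f-1-k}\mathbf 1\{f>0\}+\binom{s-1}{f-k}\mathbf 1\{f<s\}}{\binom sf}\le M_s,$$
by Pascal's rule. So for every $t$, the sequence $M_t,M_{t-1},\dots,M_0$ is a nonnegative supermartingale. Its initial mean is
$$\mathbb E M_t=\sum_{f=k}^t\binom t{f-k}q^f(1-q)^{t-f}\le\left(\frac q{1-q}\right)^k.$$
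If $I(s)\ge z$, then $f=F(s)\ge k$ and
$$M_s=\prod_{l=0}^{k-1}\frac{f-l}{s-f+l+1}\ge\left(\frac{f-k+1}{s-f+k}\right)^k\ge\left(\frac z{1-z}\right)^k.$$
The maximal inequality for nonnegative supermartingales gives the first bound for $\Pr[Y(t)\ge z]$. Let $t\to\infty$ and recall that $X$ is attained. The second bound follows for $q\le z<1$, and it is trivial otherwise. ∎

***Static pools.*** Define the *effective unavailability*
$$\psi_k(q)=q+\sup_{q<z<1}\,(z-q)\Pr\nolimits_q[X\ge z].$$
Let $U_r$ be the number of workers in $W^r$ that do not return the correct result.

**Theorem 1.** *Consider a static pool, and let $\zeta_i$, $i\in B$, be independent Bernoulli variables with means $\psi_k(q_i)$. For every nondecreasing function $g$,*
$$\lim_{r\to\infty}\mathbb E\,g(U_r)\le\mathbb E\,g\Big(\sum_{i\in B}\zeta_i\Big).$$
*Moreover,*
$$\psi_1(q)\le\frac{2q}{1+\sqrt q},\qquad\text{and}\qquad\psi_k(q)\le\Big(1+\frac{(k-1)^{k-1}}{k^k}\Big)q\quad\text{for }k\ge2.$$

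The intuition is that a rival of unavailability $z$ can take the place of worker $i$ only if $X_i\ge z$. The damage is less than $z$ and its probability is at most $q_i/z$, so the expected damage is at most $q_i$ whatever the rival is.

*Proof.* For altruistic $j$, let $\xi_j$ be Bernoulli with mean $q_j$, these variables being independent of each other and of the run. By Lemma 1 and bounded convergence,
$$\mathbb E\, g(U_r)\to\mathbb E\, g\Big(\sum_{j\in W^\infty}\xi_j\Big).$$

Order the altruistic workers by increasing peak. Break ties in favor of larger unavailability, and then by name. The first $n$ workers in this order differ from $W^\infty$ only among those tied at the $n$-th smallest peak, where the order picks the least available ones. Replacing $W^\infty$ by these $n$ workers thus cannot decrease the limit.

For a set $P$ of altruistic workers, let $P_c$ denote its first $c$ members. It suffices to show that, for every fixed $P$, every $C\subseteq P$ with $|C|=c$, and every nondecreasing $g$,
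$$\mathbb E\,g\Big(\sum_{j\in P_c}\xi_j\Big)\le\mathbb E\,g\Big(\sum_{i\in C}\zeta_i\Big).\tag{1}$$
Here $\zeta_i$ is defined for every altruistic $i$, independently of all other variables.

We use induction on $c$. The case $c=0$ is trivial, and the case $P=C$ follows from $q\le\psi_k(q)$. Otherwise fix $i\in C$. Let $V=(P\setminus\{i\})_{c-1}$, and let $j$ be the $c$-th member of $P\setminus\{i\}$. Then $P_c=V\cup\{w\}$, where $w$ is $i$ or $j$. The case $w=j$ requires $X_i\ge X_j>q_j$.

Condition on all peaks other than $X_i$, which determines $V$ and $j$, and on $(\xi_l)_{l\in V}$. Then $\xi_w$ is Bernoulli with mean at most
$$q_i+(q_j-q_i)^+\Pr\nolimits_{q_i}[X\ge q_j]\le\psi_k(q_i).$$
So the left side of (1) is at most $\mathbb E\,g(\sum_{l\in V}\xi_l+\zeta_i)$. The induction hypothesis, applied to $P\setminus\{i\}$, $C\setminus\{i\}$ and the function $u\mapsto\mathbb E\,g(u+\zeta_i)$, gives (1).

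It remains to bound $\psi_k$. The function $(z-q)(1-z)/z=1+q-z-q/z$ has maximum $(1-\sqrt q)^2$, at $z=\sqrt q$. Lemma 2 therefore gives
$$\psi_1(q)\le q+\frac{q(1-\sqrt q)^2}{1-q}=\frac{2q}{1+\sqrt q}.$$
For $k\ge2$, the function $(z-q)(q/z)^k$ is maximal at $z=kq/(k-1)$, which gives the last bound. ∎

**Corollary 1.** *In a static pool with $k=1$,*
$$\lim_{r\to\infty}\mathbb E\,U_r\le2\,q(B),\qquad\lim_{r\to\infty}\Pr[\text{no correct reply in round }r]\le2^n\prod_{i\in B}q_i.$$
*With $k=2$ both bounds hold with $5/4$ in place of $2$.*

We now show that the effective unavailability is the true worst case.

**Theorem 2.** *For all $n$, $k$, $q\in(0,1)$ and $\beta>0$, there is a pool of altruistic workers in which all members of $B$ have unavailability $q$ and*
$$\lim_{r\to\infty}\Pr[U_r\ge u]\ge\Pr[\mathrm{Bin}(n,\psi_k(q))\ge u]-\beta\qquad\text{for all }u.$$
*If $q=1/m^2$ for an integer $m\ge2$, then $\psi_1(q)=2q/(1+\sqrt q)$. Hence the factors $2$ and $2^n$ in Corollary 1 are optimal.*

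*Proof.* Fix $q<z'<z<1$. Take $n$ workers of unavailability $q$ and $N-n$ of unavailability $z'$. By Lemma 2, each of the latter has peak below $z$ with positive probability. So with probability tending to 1 as $N\to\infty$, at least $n$ of them do.

On that event, which is independent of the peaks of $B$, every $i\in B$ with $X_i\ge z$ lies outside $W^\infty$. Up to an error that vanishes with $N$, the limit law of $U_r$ thus dominates the binomial law with parameters $n$ and $q+(z'-q)\Pr_q[X\ge z]$. The choice of $z$ and $z'$ brings this parameter arbitrarily close to $\psi_k(q)$.

For the second claim we use the ballot theorem [11]. It states that if $S_s$ is the sum of the first $s$ terms of an i.i.d. sequence of nonnegative integers with mean $\mu<1$, then $\Pr[S_s<s\text{ for all }s\ge1]=1-\mu$.

Take $S_s=mF(s)$, so that $\mu=1/m$. The event in question holds exactly when the first outcome is a reply and the rest of the tape satisfies $mF(s)<s+1$ for all $s$, that is, has peak below $1/m$. Hence $(1-q)\Pr_q[X<1/m]=1-1/m$, and $\Pr_q[X\ge1/m]=1/(m+1)$. Therefore
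$$\psi_1(q)\ge\frac1{m^2}+\Big(\frac1m-\frac1{m^2}\Big)\frac1{m+1}=\frac2{m(m+1)}=\frac{2q}{1+\sqrt q}.$$
Letting $m\to\infty$ gives the last claim. ∎

***Finite horizon.*** The team may take a long time to settle, but the factor 2 does not depend on waiting for it. Let $L_T$ be the number of misses by altruistic workers in the first $T$ rounds, and let $\mathrm{OPT}=T\,q(B)$.

**Theorem 3.** *In a static pool with $k=1$, for every $T$,*
$$\mathbb E L_T\le2\,\mathrm{OPT}+19\sqrt{N\cdot\mathrm{OPT}}+4N.$$
*If in addition $n=1$ and all workers are altruistic, then $\mathbb E L_T\le2\,\mathrm{OPT}+1.28\,(N-1)$.*

The idea is to grant each worker a trial period that costs $O(1/\eta)$ misses in expectation. The selected workers that are past their trial always lie in a team whose peaks are the smallest up to a factor $(1+\eta)^2$.

***General pools.*** Theorem 1 uses the fact that the unavailability of a rival is fixed independently of $X_i$. A rival that sees the bar can instead miss just as often as the bar allows. Let $\overline L$ be the limit superior, as $T\to\infty$, of the number of misses by all workers in the first $T$ rounds divided by $T$.

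**Theorem 4.** *In a general pool,*
$$\mathbb E\overline L\le\sum_{i\in B}\frac{q_i\ln(1/q_i)}{1-q_i}\quad\text{if }k=1,\qquad\qquad\mathbb E\overline L\le\frac k{k-1}\,q(B)\quad\text{if }k\ge2.$$
*For $k=1$ and all $n$ and $q\in(0,1)$, there is a pool of $n$ altruistic workers of unavailability $q$, and one worker that reads the reputations, in which $\mathbb E\overline L\ge Q(\ln(1/Q)-1)$ with $Q=1-(1-q)^n$. For fixed $n$ and $q\to0$, the upper and lower bounds are both $(1+o(1))\,nq\ln(1/q)$.*

*Proof.* We first show that $\overline L\le\sum_{i\in B}X_i$ almost surely. Let $D$ be the set of members of $B$ that are selected finitely often. By Lemma 1, the other members are eventually always selected. If $D$ is empty, then $\overline L=q(B)$ and the claim holds.

Otherwise let $z=\min_{i\in D}X_i$. By Observation 2, $\theta_r\le z$ for all $r$. A worker outside $B$ that is selected after $s$ selections and $f$ misses satisfies
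$$\frac{f-k+1}{s+1}=1-\rho_{rs}\le1-\rho\le z.$$
So its number of misses never exceeds $k$ plus $z$ times its number of selections. The workers outside $B$ are selected $|D|T+O(1)$ times in $T$ rounds. Hence $\overline L\le q(B\setminus D)+|D|z\le\sum_{i\in B}X_i$.

Now $\mathbb E X=q+\int_q^1\Pr_q[X\ge z]\,dz$. By Lemma 2 this is at most $q\ln(1/q)/(1-q)$ for $k=1$, and at most $q+q/(k-1)$ for $k\ge2$. This proves the upper bounds.

For the lower bound, let the extra worker $w$ withhold its reply exactly when its resulting deficit would still be smaller than $\theta_r$. Otherwise it replies correctly. Since $N=n+1$, the bar is the largest deficit.

While the bar is 0, all workers are tied and $w$ replies, so some altruistic worker eventually misses. From then on the deficit of $w$ stays strictly below the bar, and $w$ is always selected. So is every altruistic worker that has not yet missed.

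If the first miss of altruistic worker $i$ occurs at its $G_i$-th selection, its deficit becomes $1/(G_i+1)$. Thus $\theta_\infty=\lim_r\theta_r\ge1/(G+1)$, where $G=\min_iG_i$ is geometric with parameter $Q$.

Fix $0<y<\theta_\infty$. In all late rounds, $w$ misses whenever its counts satisfy $(f+1)/(s+2)\le y$. Hence $\liminf f/s\ge y$, and so $\overline L\ge\theta_\infty$. Finally,
$$\mathbb E\frac1{G+1}=\frac{Q\,(\ln(1/Q)-1+Q)}{(1-Q)^2}\ge Q(\ln(1/Q)-1).\qquad∎$$

***The Boinc reputation.*** It is shown in [6] that Boinc can shut out a fully available worker with positive probability. In large pools, shutting out the best workers becomes the typical outcome, however poor the others are.

**Theorem 5.** *Fix $n$, $k$, $p_{\min}$ and $0<q<q'<1$. Consider $n$ altruistic workers of unavailability $q$ and $N-n$ altruistic workers of unavailability $q'$, under the Boinc reputation. The probability that some member of $B$ is ever selected tends to 0 as $N\to\infty$.*

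***Discussion.*** In a static pool, the mechanism of [6] with Linear or Exponential reputation degrades gracefully when full availability is lost. If the best workers are absent $1\%$ of the time, the workers it keeps are absent at most $1/55\approx1.82\%$ of the time on average, whatever the pool size.

In [6] the workers do not know that reputations are kept. Theorems 1 and 4 show that a worker with access to them can raise the constant factor to a logarithmic one. One extra credited reply removes the logarithm.

Rational workers are covered here only by Theorem 4, which counts missing replies and not incorrect ones. Whether the factor 2 for $k=1$ survives in their presence remains open.

## Appendix: Omitted Proofs

For Theorem 3 we need a bound on first-passage times. Define
$$H(x)=\min\{s:I(s)\ge x\},\qquad H^+(x)=\min\{s:I(s)>x\},$$
with $\min\emptyset=\infty$.

**Lemma 3.** *Let $k=1$, $0<x<1$ and $x\ne q$, and let $H$ be $H(x)$ or $H^+(x)$. Then $\mathbb E_q[H\,\mathbf 1\{H<\infty\}]\le1/|x-q|$. If $x<q$, then $H$ is almost surely finite.*

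*Proof.* For $1\le s\le H$ we have $F(s)\le F(s-1)+1\le xs+1$. If $x<q$, Wald's identity gives $q\,\mathbb E\min(H,t)\le x\,\mathbb E\min(H,t)+1$ for every $t$. Hence $\mathbb E H\le1/(q-x)$.

If $x>q$, we change measure. Put $d=1-q$, $d'=(1-x)^2/d$ and $q'=1-d'$, so that $q'-x=(1-x)(x-q)/d>0$. We claim that
$$(q/q')^x(d/d')^{1-x}\le1.\tag{2}$$
The logarithm of the left side is $\varphi(t_0)-\varphi(-t_0)$, where $t_0=\ln(d/(1-x))>0$ and $\varphi(t)=x\ln(1-(1-x)e^t)+(1-x)t$. We have
$$\varphi'(t)=\frac{(1-x)(1-e^t)}{1-(1-x)e^t}.$$
For $0<t\le t_0$ we have $e^t-1\ge1-e^{-t}$, and the positive denominator is smaller at $t$ than at $-t$. So $\varphi'(t)+\varphi'(-t)\le0$, and integrating gives (2).

A tape prefix on which $H=s$ has $f\ge x(s+1)$ misses. By (2), the ratio of its probabilities under $q$ and $q'$ is
$$\frac{d'}d\,(q/q')^f(d/d')^{s+1-f}\le\frac{d'}d.$$
Applying the first case to $q'$, we get
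$$\mathbb E_q[H\,\mathbf 1\{H<\infty\}]\le\frac{d'}{d\,(q'-x)}=\frac{1-x}{d\,(x-q)}\le\frac1{x-q}.\qquad∎$$

**Proof of Theorem 3, first bound.** Let $A$ be the set of altruistic workers. If $|A|=n$, then $\mathbb EL_T\le\mathrm{OPT}$, so assume $|A|>n$. For $j\in A$, let $Z_j$ be the $n$-th smallest peak in $A\setminus\{j\}$. It is independent of the tape of $j$. Fix $0<\eta\le1$ and put $\gamma=1+\eta$.

*Step 1: balanced teams.* Call a set $V\subseteq A$ of size $n$ *balanced* if $X_j\le\gamma^2X_i$ for all $j\in V$ and $i\in A\setminus V$. Let $V$ be balanced and let $i\in B\setminus V$. As $V$ consists of $n$ workers other than $i$,
$$Z_i\le\max_{j\in V}X_j\le\gamma^2X_i.$$
Next take $n$ workers of $A\setminus\{i\}$ with peaks at most $Z_i$. Either they form $V$ or one of them is outside $V$. In both cases $q_j<X_j\le\gamma^2Z_i$ for all $j\in V$. Matching $V\setminus B$ with $B\setminus V$ gives
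$$q(V)\le q(B)+\Phi,\qquad\text{where}\quad\Phi=\sum_{i\in B}\gamma^2Z_i\,\mathbf 1\{X_i\ge Z_i/\gamma^2\}.$$
The variable $\Phi$ does not depend on $V$. Lemma 2, applied conditionally on each $Z_i$, gives $\mathbb E\Phi\le\gamma^4q(B)$.

*Step 2: trial periods.* For $j\in A$ put $x_j=\max\{Z_j,\gamma q_j\}$. Let $\tau_j$ be the largest finite value among $H_j(q_j/\gamma)$, $H_j(x_j)$ and $H_j^+(x_j)$. The first of these is finite, and the last two are infinite if $x_j\ge1$. Lemma 3, applied conditionally on $Z_j$, gives
$$q_j\,\mathbb E\tau_j\le\frac\gamma\eta+\frac2\eta\le\frac4\eta.$$

Let $V_r$ be the set of $j\in W^r\cap A$ that were selected at least $\tau_j$ times before round $r$. We claim that every $j\in V_r$ satisfies
$$X_j<Z_j\quad\text{or}\quad X_j\le\gamma^2\theta_r.\tag{3}$$
Let $s\ge\tau_j$ be the number of earlier selections of $j$. Since $j$ is selected, some other altruistic worker with peak at most $Z_j$ is not. Observation 2 gives $Y_j(s)\le\theta_r\le Z_j\le x_j$. Thus $H_j^+(x_j)>s\ge\tau_j$, so $H_j^+(x_j)$ is infinite and $X_j\le x_j$.

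If $X_j=x_j$, then $H_j(x_j)$ is finite and hence at most $s$, so $X_j=Y_j(s)\le\theta_r$. If $X_j<x_j$, then either $X_j<Z_j$ or $X_j<\gamma q_j\le\gamma^2Y_j(s)\le\gamma^2\theta_r$. This proves (3).

*Step 3: $V_r$ lies in a balanced team.* Extend $V_r$ to a set $V$ of size $n$ by adding workers of $A\setminus V_r$ with the smallest peaks. Suppose that $V$ is not balanced. The added workers cannot be the cause, so $X_j>\gamma^2X_i$ for some $i\in A\setminus V$, where $j$ has the largest peak in $V_r$.

Then $i$ and all the added workers have peaks below $X_j/\gamma^2$. The $n$ workers of $(V\cup\{i\})\setminus\{j\}$ have peaks at most $X_j$, so $Z_j\le X_j$. By (3), $X_j/\gamma^2\le\theta_r$. Hence $i$ and all the added workers have peaks below $\theta_r$, and by Observation 2 they are selected in round $r$. Together with $V_r$, this makes $n+1$ selected workers, a contradiction.

*Step 4: summing.* The set $W^r$ is chosen before the misses of round $r$ occur. Therefore
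$$\mathbb EL_T=\sum_{r\le T}\mathbb E\,q(W^r\cap A)\le\sum_{r\le T}\mathbb E\,q(V_r)+\sum_{j\in A}q_j\,\mathbb E\tau_j\le(1+\gamma^4)\,\mathrm{OPT}+\frac{4N}\eta.$$
Since $\gamma^4\le1+15\eta$, the choice $\eta=\min\{1,\sqrt{N/\mathrm{OPT}}\}$ completes the proof. ∎

**Proof of Theorem 3, second bound.** Let $B=\{1\}$ and $q=q_1$. Run the mechanism on the pool without worker 1. Let $j_u$ be the worker selected at step $u$, and let $y_u$ be its running maximum just before that step. This run is independent of $X_1$.

When the full mechanism does not choose worker 1, it chooses uniformly among the other workers of smallest deficit. We may therefore couple the two runs so that these choices are $j_1,j_2,\dots$ By Observation 2, step $u$ is carried out within $T$ rounds only if $u\le T$ and $y_u\le X_1$. Lemma 2 then gives
$$\mathbb EL_T\le qT+\sum_{u\le T}\mathbb E\,\frac{(q_{j_u}-q)\,q}{\max\{y_u,q\}}.$$

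Consider a worker $j$ with $q_j=\lambda q$. If $\lambda\le2$, each of its terms is at most $q$. If $\lambda>2$, each of its terms is at most
$$q+\int_q^{(\lambda-1)q}\frac{(\lambda-1)q^2}{x^2}\,\mathbf 1\{y_u<x\}\,dx.$$
Over all workers, the summands $q$ add up to $qT=\mathrm{OPT}$.

Worker $j$ has at most $H_j(x)$ steps with $y_u<x$, and $\mathbb EH_j(x)\le1/(\lambda q-x)$ by Lemma 3. Substituting $x=qv$, the expected sum of its integrals is at most
$$(\lambda-1)\int_1^{\lambda-1}\frac{dv}{v^2(\lambda-v)}=\frac{\lambda-2}\lambda+\frac{2(\lambda-1)\ln(\lambda-1)}{\lambda^2}\le1+\frac{2(\ln\lambda-1)}\lambda\le1+\frac2{e^2}<1.28.$$
Summing over the $N-1$ workers gives the bound. ∎

**Proof of Theorem 5.** Call a round *open* if, at its start, fewer than $n$ workers have streak at least 10. In an open round, at least one place is filled uniformly at random among the workers of reputation zero. Streaks never decrease in this pool. So once a round is not open, no later round is, and no worker of reputation zero is selected again.

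Fix $\beta>0$ and split the first $10\lceil\beta N\rceil$ rounds into ten equal phases. We claim that there are constants $c_0=1,c_1,\dots,c_{10}>0$, independent of $N$, with the following property. With probability $1-o(1)$, after phase $s$ either the open rounds are over or at least $c_sN$ workers have streak at least $s$.

Assume this for some $s\le9$. Consider an open round of phase $s+1$ in which fewer than $c_sN/2$ workers have streak at least $s+1$. Then at least $c_sN/2$ workers have streak exactly $s$. With conditional probability at least $a=(c_s/2)(1-q')\,p_{\min}$, one of them is selected, replies and is audited. By comparison with a binomial variable, the claim holds for $s+1$ with $c_{s+1}=\min\{c_s/2,\,a\beta/2\}$.

For large $N$ we have $c_{10}N\ge n$, so with probability $1-o(1)$ there are at most $10\lceil\beta N\rceil$ open rounds. In each of them, a given worker that has never been selected is selected with probability at most $n/(N-n)$. The probability that some member of $B$ is ever selected is therefore at most $10\beta n^2+o(1)$. Since $\beta$ was arbitrary, it tends to 0. ∎
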